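# Natural Algorithms at High Accuracy: Physarum with and without a Minimum Tube Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The undirected Physarum dynamics models how a slime mold reshapes its network of tubes. It is known to approximate the transshipment problem within $1+\varepsilon$ in a number of steps polynomial in the size of the graph, the largest cost and $1/\varepsilon$. When demands are written in binary, an exact answer requires an exponentially small $\varepsilon$. We determine what happens in this regime for inverse polynomial step sizes.

The worst-case dependence on the accuracy is $\varepsilon^{-1+o(1)}$, even on graphs with unit costs and $\mathrm{polylog}(1/\varepsilon)$ vertices. In particular, the dynamics can take exponential time, and so can its continuous version. However, if no tube may become thinner than a tiny threshold, the dependence drops to $\log^2(1/\varepsilon)$. With this one change, the dynamics finds the exact optimal value in polynomial time for unary costs and binary demands. This includes the P-complete maximum flow problem.

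## 1 Introduction

Placed in a maze with two pieces of food, the slime mold *Physarum polycephalum* withdraws to a shortest path between them [13]. The model proposed in [17] explains this by a local feedback: the width of each tube moves towards the amount of fluid that the tube carries. The same feedback solves the more general transshipment problem [6].

An instance of this problem consists of a connected undirected graph with $n$ vertices and $m$ edges, costs $c_e\in\{1,\dots,C\}$, and a nonzero integer vector $b$ of supplies and demands that sums to zero. We look for a flow $f$ that meets $b$ and minimizes $\sum_e c_e|f_e|$. The minimum is denoted by $\mathrm{opt}$, and the total supply by $b_P$.

The state of the mold is a vector $x>0$ of widths. Let $q$ be the electrical flow that meets $b$ under the conductances $x_e/c_e$. The *undirected Physarum dynamics* is $\dot x=|q|-x$, and its discretization with step size $h$ is

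$$x(k+1)=(1-h)x(k)+h|q(k)|. \tag{1.1}$$

Building on [1], Straszak and Vishnoi [14] proved that (1.1), started at $x_e(0)=b_P$ with $h=\varepsilon/(10nC)$, reaches cost $(1+\varepsilon)\mathrm{opt}$ in $O(nC\ln(nCb_P)/\varepsilon^3)$ steps. For the *directed* dynamics, in which $q$ replaces $|q|$, they obtained a bound logarithmic in $1/\varepsilon$, and they pointed out the contrast. They also showed that large costs slow both dynamics down, and therefore assumed that costs and demands are unary.

The directed dynamics was designed as an algorithm. It is the undirected one that describes the organism [2]. Moreover, large costs are not needed to make flow problems hard: transshipment with small costs and binary demands already contains maximum flow, which is P-complete [9]. We are thus led to ask:

*Is the undirected dynamics efficient when the demands, or the accuracy, are given in binary?*

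The answer depends on whether an unused tube is allowed to shrink without limit.

### 1.1 Our results

We call a sequence $x(0),x(1),\dots$ a *run with floor $\delta$* if, for all $k$ and $e$,

$$x_e(k)\ge\delta\qquad\text{and}\qquad 0\le x_e(k+1)-\big[(1-h)x_e(k)+h|q_e(k)|\big]\le\delta. \tag{1.2}$$

This covers three natural rules: take the maximum of the update (1.1) and $\delta$, add $\delta$ to the update, or round it up to a multiple of $\delta$.

**Theorem 1.1 (Main theorem: dynamics with a floor).** *Let $0<h\le 1/(4n^4C^2)$, $0<\delta\le1/3$ and $L=\ln(mCb_P/\delta)$. Every run with floor $\delta$ that starts at $x_e(0)=b_P$ satisfies*

$$\mathrm{opt}\le c^\top x(k)\le \mathrm{opt}+\frac{10mnC^2L\delta}{h}\qquad\text{for all }k\ge \frac{4nCL^2}{h}.$$

*In particular, let $0<\varepsilon\le 1/2$. For $h=1/(4n^4C^2)$ and a suitable $\delta$, after $O(n^5C^3\ln^2(mCb_P/\varepsilon))$ steps we have $c^\top x(k)\le\mathrm{opt}+\varepsilon$. We also obtain a flow of at most this cost, and $x(k)$ is within $n\varepsilon$ of an optimal flow in the $\ell_1$ norm.*

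Under the rounding rule all numbers have polynomially many bits. So for unary costs the dynamics computes $\mathrm{opt}$ in polynomial time in the Turing model. Appendix A deduces the same for maximum flow, and Appendix B extends the convergence bound to $\ell_1$-minimization with an integer constraint matrix.

Without a floor, our analysis improves the dependence on the accuracy from $\varepsilon^{-3}$ to $\varepsilon^{-1}$, with a step size independent of $\varepsilon$. The price is a larger polynomial in the other parameters.

**Theorem 1.2 (Rate without a floor).** *For $0<h\le1/(4n^4C^2)$ and $k\ge1$, the process (1.1) started at $x_e(0)=b_P$ satisfies $c^\top x(k)\le\big(1+\frac{4mC}{hk}\big)\mathrm{opt}$.*

Our second main result shows that this slow rate really occurs.

**Theorem 1.3 (Main theorem: lower bound without a floor).** *For every sufficiently large integer $R$ and every integer $1\le d\le R$, there is an instance on a multigraph with $8Rd+4$ vertices and $O(Rd)$ edges, with $C=R^{O(1)}$ and $b_P\le\mathrm{opt}\le(200d)^R$, that has the following property. Run (1.1) from $x_e(0)=b_P$ with arbitrary step sizes $h_0,h_1,\ldots\in(0,1/C]$. Then*

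$$c^\top x(k)>\mathrm{opt}+1\qquad\text{whenever}\qquad h_0+\dots+h_{k-1}\le(d+1)^R .$$

*The same holds for the continuous dynamics at all times $t\le(d+1)^R$.*

Taking $d=1$ gives a lower bound of $2^{\Omega(n)}$ steps with polynomial costs and $O(n)$-bit demands. Taking $d=R$ shows that the exponent of $1/\varepsilon$ in Theorem 1.2 cannot be lowered.

**Corollary 1.4 (Unit costs).** *For every sufficiently small $\varepsilon$ there is an instance with unit costs, $n=\mathrm{polylog}(1/\varepsilon)$ vertices and $b_P\le1/\varepsilon$ on which (1.1), started at $x_e(0)=b_P$ with step sizes at most $1/n$, needs $\varepsilon^{-1+o(1)}$ steps to reach cost $(1+\varepsilon)\mathrm{opt}$.*

On these instances a run with a suitable floor needs only $\mathrm{polylog}(1/\varepsilon)$ steps.

**Related work.** For the directed dynamics, bounds logarithmic in $1/\varepsilon$ appear in [1, 2, 14], and the continuous-time behavior is studied in [4, 15]. For the undirected dynamics, convergence is proved in [2, 6], and the worst-case bounds of [1, 14, 16] are polynomial in $1/\varepsilon$. The lower bound of [14] comes from two nearly equal costs and is polynomial in $C$.

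The process (1.1) is a damped form of iteratively reweighted least squares [16], where bounding the weights from below is a standard device. Linear convergence of such smoothed methods is known under a null space property [7, 11]. Bonifaci [5] analyzes related dynamics on the domain $x\ge\delta$. He proves bounds polynomial in $1/\varepsilon$ and observes geometric convergence in experiments. Ene and Vladu [8] obtain a much better dependence on the dimension with a different rule, again with a polynomial dependence on $1/\varepsilon$.

**Discussion and open problems.** Our upper bounds remain polynomial in $C$, and we have not optimized the exponents. Theorem 1.3 covers the step sizes used in [14] and in Theorem 1.1, but it says nothing about steps larger than $1/C$. It would also be interesting to know whether the square of the logarithm in Theorem 1.1 is needed.

## 2 Technical overview

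For the upper bounds we measure progress by the relative entropy between $x$ and the nearest optimal flow, plus the gap $\Gamma=c^\top x-\mathrm{opt}$. This is a recentered version of the cost and barrier functions of [6, 14]. Relative entropy is also used in [4, 5].

One step lowers this potential by at least $h\Gamma/2$, up to an error caused by the floor. On the other hand, $x$ lies within $n\Gamma$ of an optimal flow. If no width is below $\delta$, the potential is therefore $O(nCL)\,\Gamma$, and it decays geometrically. Deriving linear convergence from an error bound in this way follows the pattern of [10, 12].

Without a floor, $\ln(1/x_e)$ can be proportional to the elapsed time. The lower bound exploits this repeatedly. We give every vertex a height $\pi$, and we follow the time integral $Z$ of the difference between its electrical potential and its height. Most edges are very long, and their currents never reverse. The logarithm of the width of such an edge is determined by the values of $Z$ at its ends. As a result, a source with two outgoing edges computes a minimum of two $Z$-values, and a sink with two incoming edges computes a maximum.

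A few edges are short, and their currents do reverse. While the current of a short edge runs uphill, a difference in $Z$ builds up between its ends. The dynamics sees only $|q|$, so this difference is not undone when the current turns around. The edge behaves like a charged capacitor.

We then borrow the principle of the Marx voltage multiplier: charge $d$ capacitors in parallel, and stack them in series on top of the supply. This multiplies a $Z$-value by about $d+1$. The next stage needs a time proportional to that value to find its optimal edges, so $R$ stages take time about $(d+1)^R$.

## 3 Preliminaries

Fix an orientation of the edges. A *flow* is a vector $f\in\mathbb R^E$ whose net outflow at each vertex $v$ is $b_v$. For $e=(u,v)$ we write $\Delta_ep=p_u-p_v$. The electrical flow has the form $q_e=x_e\rho_e$, where $\rho_e=\Delta_ep/c_e$ and $p$ is the vector of potentials. We put

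$$\mathcal V=c^\top x,\qquad \mathcal E=\sum_ec_ex_e\rho_e^2,\qquad \nu_e=|\rho_e|-1,\qquad \mathcal W=\sum_ec_ex_e\nu_e^2 .$$

The update (1.1) multiplies $x_e$ by $1+h\nu_e$. Expanding $\rho_e^2=(1+\nu_e)^2$ gives

$$2\sum_ec_ex_e\nu_e=\mathcal E-\mathcal V-\mathcal W. \tag{3.1}$$

We use the inequalities $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, and two standard facts.

**Fact 3.1.** *The flow $q$ minimizes $\sum_ec_ef_e^2/x_e$ over all flows $f$. It satisfies $|q_e|\le b_P$, and it does not change when $x$ is scaled. For every flow $f$ we have $\sum_ef_e\Delta_ep=\mathcal E$.*

**Fact 3.2.** *Every circulation $z$ can be written as $\sum_i\theta_i\zeta_i$ with at most $m$ terms. Here $\theta_i>0$, and $\zeta_i$ is the signed incidence vector of a simple cycle that agrees in sign with $z$ on its support. In particular, $\zeta_i$ is integral and $\|\zeta_i\|_1\le n$.*

Following [14], a flow $f$ is *$x$-capacitated* if $|f|\le x$. The next lemma collects arguments from that paper.

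**Lemma 3.3 (Capacitated flows).** *Suppose that there is an $x(0)$-capacitated flow, as is the case for $x_e(0)=b_P$. Then, with or without a floor, there is an $x(k)$-capacitated flow for every $k$. Moreover, $\mathrm{opt}\le\mathcal V$, $\mathcal E\le\mathcal V$ and $|\Delta_ep|\le nC$ at every step. Without a floor, $\mathcal V$ is non-increasing.*

*Proof.* For $x_e(0)=b_P$ we can take $f(0)=q(0)$. Define $f(k+1)=(1-h)f(k)+hq(k)$. By induction, $|f(k)|\le x(k)$. This gives $\mathrm{opt}\le\mathcal V$ and, by Fact 3.1, $\mathcal E\le\mathcal V$. Monotonicity then follows from (3.1).

Suppose that two consecutive values in the sorted list of potentials differ by more than $C$. Every edge between the upper and the lower set of vertices then carries a downward current larger than $x_e\ge|f_e|$. This is impossible, since $q$ and $f$ send the same amount across the cut. Hence $|\Delta_ep|\le nC$. $\square$

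## 4 Dynamics with a floor

In this section we prove Theorems 1.1 and 1.2. Orient the edges downhill with respect to an optimal dual solution. By complementary slackness, every optimal flow is then non-negative. Let $\mathcal O$ be the polytope of optimal flows.

### 4.1 The potential and its properties

For $x>0$ and $g\ge0$ let $\psi(x,g)=x-g+g\ln(g/x)$. As a function of $g$ it is strictly convex, with minimum $0$ at $g=x$. Define

$$\Gamma(x)=c^\top x-\mathrm{opt},\qquad \Psi(x)=\min_{g\in\mathcal O}\sum_ec_e\psi(x_e,g_e),\qquad\Phi=\Psi+\Gamma .$$

In the next two lemmas, $x>0$ admits an $x$-capacitated flow $f$.

**Lemma 4.1 (Proximity).** *There is $g\in\mathcal O$ with $\|x-g\|_1\le n\Gamma$. If $x\ge\delta$ and $L\ge\max\{1,\ln(\mathrm{opt}/\delta)\}$, then $\Phi\le2nCL\,\Gamma$.*

*Proof.* Choose $g\in\mathcal O$ minimizing $\|f-g\|_1$, and write $f-g=\sum_i\theta_i\zeta_i$ as in Fact 3.2. The directional derivative of the cost at $g$ is

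$$\partial(z)=\sum_{g_e>0}c_ez_e+\sum_{g_e=0}c_e|z_e| .$$

Each $\partial(\zeta_i)$ is a non-negative integer. If it were zero, a small move from $g$ along $\zeta_i$ would give an optimal flow closer to $f$. So $\partial(\zeta_i)\ge1$. By convexity and the agreement of signs,

$$c^\top|f|-\mathrm{opt}\ge\partial(f-g)=\sum_i\theta_i\partial(\zeta_i)\ge\sum_i\theta_i\ge\frac{\|f-g\|_1}{n}.$$

Also $\|x-|f|\|_1\le c^\top x-c^\top|f|$. Since $g\ge0$, these bounds give $\|x-g\|_1\le n\Gamma$.

If $x_e\ge g_e$, then $\psi(x_e,g_e)\le x_e-g_e$. Otherwise $\psi(x_e,g_e)=\int_{x_e}^{g_e}\ln(z/x_e)\,dz\le L(g_e-x_e)$, because $g_e\le\mathrm{opt}$. Hence $\Psi\le nCL\Gamma$, and the claim follows. $\square$

**Lemma 4.2 (The entropic projection is close).** *The flow $g^\star$ that attains $\Psi(x)$ satisfies $\|x-g^\star\|_1\le2n^2\Gamma$.*

*Proof.* Take $g$ from Lemma 4.1 and write $g^\star-g=\sum_i\theta_i\zeta_i$ as in Fact 3.2. For small $\theta>0$, both $g+\theta\zeta_i$ and $g^\star-\theta\zeta_i$ are non-negative flows. Hence $c^\top\zeta_i=0$, and both are optimal.

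Suppose that $|g^\star_e-g_e|>|x_e-g_e|$ on the whole support of some $\zeta_i$. Moving from $g^\star$ along $-\zeta_i$ then brings every affected coordinate closer to $x_e$, which contradicts the choice of $g^\star$.

So each $\zeta_i$ contains an edge with $|g_e^\star-g_e|\le|x_e-g_e|$. The cycles through such an edge have total weight at most $|x_e-g_e|$. Thus $\sum_i\theta_i\le\|x-g\|_1$, and $\|x-g^\star\|_1\le(n+1)\|x-g\|_1\le2n^2\Gamma$. $\square$

### 4.2 Proof of convergence

**Lemma 4.3 (Potential drop).** *Let $h\le1/(4n^4C^2)$, and let $x$ admit an $x$-capacitated flow. If $x'$ follows $x$ in a run with floor $\delta\ge0$, then*

$$\Phi(x')\le\Phi(x)-\tfrac h2\Gamma(x)+2mC\delta .$$

*Proof.* Let $g^\star$ attain $\Psi(x)$, and use it to bound $\Psi(x')$. We have $x'_e\ge x_e(1+h\nu_e)$, and $|h\nu_e|\le1/2$ by Lemma 3.3. Therefore

$$\Phi(x')-\Phi(x)\le2c^\top(x'-x)-h\sum_ec_eg^\star_e\nu_e+h^2\sum_ec_eg_e^\star\nu_e^2 .$$

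By (3.1), the first term is at most $h(\mathcal E-\mathcal V-\mathcal W)+2mC\delta$. By Fact 3.1,

$$\sum_ec_eg_e^\star\nu_e=\sum_eg_e^\star|\Delta_ep|-\mathrm{opt}\ge\mathcal E-\mathrm{opt}.$$

Lemma 3.3 gives $c_e\nu_e^2\le(nC)^2$. So, by Lemma 4.2,

$$\sum_ec_eg^\star_e\nu_e^2\le\mathcal W+(nC)^2\|g^\star-x\|_1\le\mathcal W+2n^4C^2\Gamma .$$

Altogether, $\Phi(x')-\Phi(x)\le-h\Gamma-(h-h^2)\mathcal W+2h^2n^4C^2\Gamma+2mC\delta$. The bound on $h$ finishes the proof. $\square$

*Proof of Theorem 1.1.* Lemmas 4.1 and 4.3 give

$$\Phi(x(k+1))\le\Big(1-\frac h{4nCL}\Big)\Phi(x(k))+2mC\delta .$$

Initially $\Phi\le2nCL\,c^\top x(0)\le 2nCL\,\delta e^L$. Hence, for $k\ge4nCL^2/h$,

$$\Gamma(x(k))\le\Phi(x(k))\le2nCL\delta+\frac{8mnC^2L\delta}h\le\frac{10mnC^2L\delta}{h}.$$

Since $L\delta\le2\sqrt{mCb_P\delta}$, the choice $\delta=\big(\varepsilon h/(20mnC^2)\big)^2/(mCb_P)$ makes this at most $\varepsilon$. For $h=1/(4n^4C^2)$ we then have $L=O(\ln(mCb_P/\varepsilon))$. The flow $f(k)$ of Lemma 3.3 has cost at most $c^\top x(k)$, and Lemma 4.1 bounds the distance to $\mathcal O$. $\square$

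*Proof of Theorem 1.2.* Optimal flows are acyclic, so they are at most $b_P$ on every edge. Hence $\Psi(x(0))\le\Gamma(x(0))\le mCb_P$. Sum Lemma 4.3 with $\delta=0$ over the first $k$ steps. As $\Gamma$ is non-increasing, we get $\frac{hk}2\Gamma(x(k))\le2mCb_P$. Finally, $b_P\le\mathrm{opt}$. $\square$

## 5 Dynamics without a floor

In this section we prove Theorem 1.3. Asymptotic notation refers to $R\to\infty$ and is uniform in $d$, in the step sizes and in time. We set

$$K=R^6,\quad\sigma=K^3,\quad H=K^4,\quad\tau=K^5,\quad M=K^7,\quad \ell_i=K-iR^4,\quad\kappa_i=2\ell_i .$$

Note that $K\le\kappa_i\le2K$ for $0\le i\le R$.

### 5.1 The instance

**Vertices.** There are a root $r$, a vertex $Y_0$, and $R$ stages of $d$ cells each. Cell $j$ of stage $i$ has vertices $u_{ij},v_{ij},w_{ij},y_{ij}$. We write $Y_i=y_{id}$ and $y_{i0}=Y_{i-1}$. Every vertex $z$ also has a mirror copy $\bar z$, so $n=8Rd+4$. For $i,j\ge1$ the heights are

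$$\pi_r=M,\quad\pi_{Y_0}=0,\quad\pi_{y_{ij}}=-iH,$$
$$\pi_{v_{ij}}=(R+1)H,\quad\pi_{w_{ij}}=(R+1)H+\ell_i,\quad\pi_{u_{ij}}=(R+2)H,$$

and $\pi_{\bar z}=-\pi_z$.

**Edges.** The graph is undirected, but we orient each edge downhill for reference. An edge has a *slack* $s_e\ge0$ and cost $c_e=\Delta_e\pi+s_e$. Slacks are zero unless stated otherwise.

Cell $(i,j)$ has one *short* edge $w_{ij}\to v_{ij}$, of cost $\ell_i$, and six *gate edges*:

- $w_{ij}$ owns $w_{ij}\to y_{i,j-1}$ and $w_{ij}\to\bar Y_{i-1}$. The second one has slack $\kappa_i$.
- $u_{ij}$ owns $u_{ij}\to v_{ij}$ and $u_{ij}\to Y_{i-1}$.
- $y_{ij}$ owns $v_{ij}\to y_{ij}$ and $Y_{i-1}\to y_{ij}$.

We add the edge $r\to Y_0$. For every edge $z\to z'$ so far, we add its mirror image $\bar z'\to\bar z$ with the same slack. We then add $r\to\bar r$. Every edge other than the short edges and their mirror images is called *long*.

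Finally, we add long edges of slack $\sigma$, called *starters*. At each $z\notin\{r,\bar r\}$ we add just enough copies of $r\to z$, or of $z\to\bar r$, to make the numbers of incoming and outgoing long edges equal.

Thus $m=O(Rd)$ and $C=2M$. Long edges cost at least $H$, and gate edges cost $O(RH)$.

**Supplies.** Let

$$\lambda_i=(40d)^{R+1-i},\qquad \mu_{ij}=2\lambda_i+21(d-j),\qquad D=2^R\lambda_0,\qquad F=2^RD .$$

For $i\ge1$ put

$$b_{u_{ij}}=10,\quad b_{v_{ij}}=-4,\quad b_{w_{ij}}=\mu_{ij}+8,\quad b_{y_{ij}}=1-\mu_{ij}\ \ (1\le j<d),\quad b_{Y_i}=-\lambda_i .$$

Further, $b_{Y_0}=-D$, $b_r=F\deg(r)$ and $b_{\bar z}=-b_z$.

We have $\mu_{ij}+17\le3\lambda_i$. So the absolute supplies of the unbarred vertices of stage $i$ sum to at most $12d\lambda_i$, and those of all stages after $i$ sum to less than $\lambda_i$. It follows that $b_P\le mF+2D$, and $\ln b_P=O(R\ln R)$.

**Lemma 5.1 (The heights are optimal).** *There is a flow $g\ge0$ supported on edges of slack zero. Moreover, $\mathrm{opt}=\pi^\top b\le(200d)^R$, and $c^\top x-\mathrm{opt}\ge\sum_es_ex_e$ whenever an $x$-capacitated flow exists.*

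*Proof.* Consider the spanning tree formed by the edges

$$u_{ij}\to Y_{i-1},\qquad w_{ij}\to v_{ij},\qquad w_{ij}\to y_{i,j-1},\qquad Y_{i-1}\to y_{ij},\qquad r\to Y_0,$$

their mirror images, and $r\to\bar r$. Let $g$ be the flow on this tree. On the first three kinds of edges it equals $10$, $4$ and $\mu_{ij}+4$. On $Y_{i-1}\to y_{ij}$ with $j<d$ it equals $16$. On $Y_{i-1}\to Y_i$ and on $r\to Y_0$ it is positive, since the demand of the head exceeds the supplies of all later stages. On $r\to\bar r$ it is at least $b_r-2D>0$.

Since $0\le\Delta_e\pi\le c_e$, duality gives $\mathrm{opt}=\pi^\top b\le2Mb_P\le R^{O(1)}(160d)^R\le(200d)^R$. If $f$ is $x$-capacitated, then $\mathrm{opt}=\sum_ef_e\Delta_e\pi\le\sum_ex_e(c_e-s_e)$. $\square$

### 5.2 Properties of the run

We first rescale the starting point. Let $X=F+2D\le b_P$, let $\chi_0=b_P/X$, and let $\chi_{k+1}=(1-h_k)\chi_k+h_k\ge1$. The vectors $x(k)/\chi_k$ follow (1.1) from the uniform start $X$, with the step sizes $h_k/\chi_{k+1}\le h_k$. Their cost is at most that of $x(k)$. So it suffices to treat the start $x_e(0)=X$, which we now assume. We may also assume that $\sum_kh_k=\infty$. By Fact 3.1, $x_e\le b_P$ throughout.

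We index the run by the *times* $t=h_0+\dots+h_{k-1}$. In integrals, $p$ and $\rho$ are held constant between consecutive times. Mirroring preserves costs and negates $b$. Hence mirror edges always have equal widths and currents, and we may normalize the potentials so that $p_{\bar z}=-p_z$.

**Lemma 5.2 (Long edges never reverse).** *Let $P=2n\sigma$. At all times there is an $x$-capacitated flow, and $c_e|\rho_e-1|\le P$ for every edge. In particular, $1/2\le\rho_e\le3/2$ on long edges.*

*Proof.* Let $\theta=2^{2-R}$. We maintain a flow $f$ with $|f|\le x$ on all edges and $x_e-f_e\le\theta x_e$ on long edges. At time $0$, put $F$ units on every long edge. By the choice of the starters, this routes $b_r$ units from $r$ to $\bar r$. The other supplies can be routed with at most $2D$ units on any edge. The sum has the required properties.

Given such an $f$, sort the vertices by $p-\pi$, and suppose that two consecutive values differ by more than $2\sigma$. Every edge satisfies

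$$q_e-x_e=\frac{x_e}{c_e}\big(\Delta_e(p-\pi)-s_e\big).$$

Consider an edge that crosses from one side of the gap to the other.

- If its tail is in the upper set, then $q_e>x_e\ge f_e$.
- If its head is in the upper set and it is long, then $q_e<(1-\theta)x_e\le f_e$, because $\theta c_e\le1$.
- If its head is in the upper set and it is short, then $q_e<-x_e\le f_e$, because $c_e\le\sigma$.

So $q$ sends more out of the upper set than $f$ does, a contradiction. Hence $c_e|\rho_e-1|=|\Delta_e(p-\pi)-s_e|\le P$, and $P\le H/2$.

In particular, $q_e>0$ on long edges. Update $f$ as in Lemma 3.3. On a long edge, $x_e-f_e$ is multiplied by $1-h_k$, while $x_e$ is multiplied by at least $1-h_k$. So the invariant persists. $\square$

For times $s\le t$ let $A_e(s,t)=\int_s^tc_e(|\rho_e|-1)$. A step of size $h\le1/M$ has $c_e(h\nu_e)^2\le hP^2/M$, and $P^2/M=O(R^{-2})$. The inequalities for the logarithm therefore give

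$$0\le A_e(s,t)-c_e\ln\frac{x_e(t)}{x_e(s)}\le O(R^{-2})\,(t-s). \tag{5.1}$$

Define

$$Z_z(t)=\pi_z\ln X+\int_0^t(p_z-\pi_z).$$

Then $Z_{\bar z}=-Z_z$. On a long edge $\rho_e>0$ and $s_e\ln X=o(\tau)$, so (5.1) yields

$$\Delta_eZ(t)-s_et=c_e\ln x_e(t)+o(t)\qquad\text{for long }e\text{ and }t\ge\tau. \tag{5.2}$$

A short edge $e=(w,v)$ of cost $\ell$ behaves differently. Its *charge* is

$$Q(t)=Z_v(t)-Z_w(t)=-\ell\ln X+\int_0^t\ell\,(1-\rho_e).$$

**Lemma 5.3 (Charging and holding).** *Let $e$ be a short edge of cost $\ell$, let $\kappa=2\ell$, and let $t\ge\tau$.*

1. *$|Q(t)|\le(\kappa+1)t$.*
2. *If $\tau+1\le T\le t$ and $q_e\le-1$ at all times in $[\tau,T]$, then $Q(t)\ge\kappa(T-\tau)-t$.*
3. *If $s\le t$ is a time and $q_e\ge1$ at all times in $(s,t]$, then $Q(t)\le Q(s)+t$.*

*Proof.* Call a time *good* if it is $0$ or if $|q_e|\ge1$ at that time. At a good time $x_e\ge1/(1+P)$. Also $x_e\le b_P$ always, and $\ell\ln((1+P)b_P)=o(\tau)$. So for $s_1\le s_2\le t$, (5.1) gives

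$$A_e(s_1,s_2)\le o(t)\ \text{ if $s_1$ is good},\qquad A_e(s_1,s_2)\ge-o(t)\ \text{ if $s_2$ is good}.$$

Part 1 follows from $|Q(t)|\le\ell\ln X+\kappa t+A_e(0,t)$.

For part 2, let $s_1$ and $s_2$ be the first and last times in $[\tau,T]$. Both are good. Between them $1-\rho_e=1+|\rho_e|$, and elsewhere $1-\rho_e\ge1-|\rho_e|$. Hence

$$Q(t)\ge-\ell\ln X-A_e(0,s_1)+\kappa(s_2-s_1)+A_e(s_1,s_2)-A_e(s_2,t)\ge\kappa(T-\tau)-o(t).$$

For part 3, assume $s<t$ and let $s'$ be the next time after $s$. The step from $s$ to $s'$ changes $Q$ by at most $P/M\le1$. After that, $Q(t)-Q(s')=-A_e(s',t)\le o(t)$. $\square$

The starters only serve to make the uniform vector nearly a flow. They soon become negligible.

**Lemma 5.4 (Starters fade).** *At every time $t\ge\tau$, the total current on the starters is at most $1$.*

*Proof.* Otherwise some starter carries more than $1/m$. Take $g$ from Lemma 5.1 and decompose $q-g$ by Fact 3.2. Some cycle of weight more than $1/m^2$ traverses this starter forwards. We add up the drops of $Z$ around this cycle. Note that $M\ln b_P=O(K^2R\ln R)\,t$.

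- A forward long edge has $q_e>1/m^2$, so $x_e>1/(2m^2)$. By (5.2), its drop is at least $s_et-O(K^2R\ln R)\,t$.
- A backward long edge has $g_e>q_e>0$, so $s_e=0$. By (5.2) and $x_e\le b_P$, its drop is at least $-O(K^2R\ln R)\,t$.
- A short edge contributes at least $-3Kt$, by Lemma 5.3.

The drops sum to zero, and the cycle has $O(R^2)$ edges. Hence $\sigma=O(K^2R^3\ln R)$, which contradicts $\sigma=K^2R^6$. $\square$

**Lemma 5.5 (Gates).** *Let $a=M\ln(b_r/D)\ge M$ and $t\ge\tau$. Then $|Z_{Y_0}-a|\le t$. Moreover, fix a cell $(i,j)$ with vertices $u,v,w,y$ and short edge $e$, and put $S=Z_{Y_{i-1}}$. Then:*

1. *$|Z_w-\min\{Z_{y_{i,j-1}},\ \kappa_it-S\}|\le t$.*
2. *$|Z_y-\max\{S,Z_v\}|\le t$.*
3. *If $Z_v<S-2t$, then $q_e\le-1$. If $Z_v>S+2t$, then $q_e\ge1$.*
4. *If $Z_w<Z_{y_{i,j-1}}-t$, then the edge $w\to\bar Y_{i-1}$ carries current at least $1$.*

*Proof.* Let $J(z)$ be the total current on the two edges owned by $z$. We first claim that in every cell

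$$9\le J(u)\le11,\qquad2\le J(y)\le\mu_{ij},\qquad2\le J(w)\le\mu_{ij}+17. \tag{5.3}$$

We use flow conservation, the positivity of the currents on long edges, and Lemma 5.4. The bound on $J(u)$ is immediate. For the other two we go through the cells from last to first.

If $j<d$, the only other gate edge at $y$ comes from $w_{i,j+1}$ and carries at most $\mu_{i,j+1}+17=\mu_{ij}-4$. Since $y$ has demand $\mu_{ij}-1$, the bound on $J(y)$ follows.

If $j=d$, there are at most $3d+1$ other gate edges at $y=Y_i$. They belong to stage $i+1$ or its mirror image, and each carries at most $3\lambda_{i+1}$. So $|J(y)-\lambda_i|\le0.3\lambda_i+1$, which again suffices.

Conservation at $v$ gives

$$\big|q_e-(4+q_{v\to y}-q_{u\to v})\big|\le1. \tag{5.4}$$

Hence $-8\le q_e\le\mu_{ij}+5$, and conservation at $w$ gives the bound on $J(w)$. This proves (5.3).

In the same way, the edges $r\to Y_0$ and $r\to\bar r$ carry $D(1+O(2^{-R}))$ and $b_r(1+O(2^{-R}))$. On both, $\rho=1+O(P/M)$. By (5.2), $Z_r-Z_{Y_0}=M\ln D+o(t)$ and $2Z_r=2M\ln b_r+o(t)$. Thus $Z_{Y_0}=a+o(t)$.

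For a gate edge $e'$ we have $c_{e'}\ln b_P=O(HR^2\ln R)=o(\tau)$. So (5.2) and Lemma 5.2 give

$$\Delta_{e'}Z-s_{e'}t\le t\ \text{ always},\qquad\Delta_{e'}Z-s_{e'}t\ge-t\ \text{ if }q_{e'}\ge1. \tag{5.5}$$

By (5.3), each of $w$ and $y$ owns an edge with current at least $1$. Together with (5.5) and $Z_{\bar Y_{i-1}}=-S$, this proves parts 1, 2 and 4.

For part 3, first suppose $Z_v<S-2t$. Then $Z_u\le Z_v+t<S-t$ and $Z_y\ge S-t>Z_v+t$. By (5.5), both $u\to Y_{i-1}$ and $v\to y$ carry less than $1$. So $q_{u\to v}>8$, and (5.4) gives $q_e\le-1$.

Now suppose $Z_v>S+2t$. Then $Z_u\le S+t<Z_v-t$. So $q_{u\to v}<1$, and (5.4) gives $q_e\ge1$. $\square$

### 5.3 Proof of the lower bound

Let $\eta=10R^2/K$, and define

$$\alpha_i=a\big((d+1)(1-\eta)\big)^i,\qquad\beta_i=a\big((d+1)(1+\eta)\big)^i,\qquad\gamma_i=7di+1 .$$

For $0\le i\le R$ we have $\alpha_i\ge M$, $\gamma_i\le8R^2$ and $\beta_i/\alpha_i=1+O(R\eta)$.

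**Lemma 5.6 (Amplification).** *For $0\le i\le R$ and all times $t\ge\tau$,*

$$\min\{(\kappa_i-R^4)t,\ \alpha_i-\gamma_it\}\le Z_{Y_i}(t)\le\beta_i+\gamma_it .$$

*Proof.* The case $i=0$ is part of Lemma 5.5. Assume the claim for $i-1$. Write $S=Z_{Y_{i-1}}$ and $\kappa=\kappa_i$, and write $\alpha,\beta,\gamma$ for $\alpha_{i-1},\beta_{i-1},\gamma_{i-1}$. Put

$$T=\frac{\alpha}{\kappa+\gamma+3}\ge\frac{\alpha}{3K}\ge\tau+1 .$$

Since $\kappa_{i-1}-R^4=\kappa+R^4$, the induction hypothesis gives

$$S(t)\ge(\kappa+3)t\qquad\text{for }\tau\le t\le T. \tag{5.6}$$

Fix a cell of stage $i$, with short edge $e=(w,v)$ and charge $Q$.

*The cell is charged to about $\alpha$.* For $\tau\le t\le T$, Lemmas 5.5(1) and 5.3(1), together with (5.6), give

$$Z_v=Z_w+Q\le2\kappa t+2t-S\le S-4t .$$

So $q_e\le-1$ at these times, and Lemma 5.3(2) applies. We have $\kappa T\ge\alpha(1-(\gamma+3)/K)$ and $\kappa\tau\le2M/K\le2\alpha/K$. Hence

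$$Q(t)\ge(1-\eta)\alpha-t\qquad\text{for }t\ge T. \tag{5.7}$$

*The charge never goes much above $\beta$.* Let $t\ge\tau$, and let $s$ be the last time in $[\tau,t]$ with $Z_v(s)\le S(s)+2s$. It exists, because the first time in $[\tau,t]$ qualifies. By Lemmas 5.5(3) and 5.3(3), $Q(t)\le Q(s)+t$.

At time $s$, parts 1 and 2 of Lemma 5.5 give $Z_w\ge\min\{S,\kappa s-S\}-2s$. Hence $Q(s)\le\max\{0,2S(s)-\kappa s\}+4s$. We combine this with Lemma 5.3(1) and $S(s)\le\beta+\gamma s$:

$$Q(s)\le\min\big\{\kappa s,\ \max\{0,2\beta-(\kappa-2\gamma)s\}\big\}+4s\le\frac{\kappa\beta}{\kappa-\gamma}+4s .$$

Therefore

$$Q(t)\le(1+\eta)\beta+5t\qquad\text{for }t\ge\tau. \tag{5.8}$$

*The charges add up.* By Lemma 5.5, (5.8) and $S\le Z_{y_{i,j-1}}+t$,

$$Z_{y_{ij}}\le Z_{y_{i,j-1}}+(1+\eta)\beta+7t .$$

Summing over $j$ gives $Z_{Y_i}\le\beta+d(1+\eta)\beta+(\gamma+7d)t\le\beta_i+\gamma_it$. This is the upper bound.

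For the lower bound, first let $t\le T$. Then $Z_{Y_i}\ge S-t\ge\kappa t$ by (5.6). Now let $t\ge T$. By Lemma 5.5 and (5.7),

$$Z_{y_{ij}}\ge\min\{Z_{y_{i,j-1}},\ \kappa t-S\}+(1-\eta)\alpha-3t .$$

Iterating over $j$ gives

$$Z_{Y_i}\ge\min\big\{S+d(1-\eta)\alpha-3dt,\ \ \kappa t-S+(1-\eta)\alpha-3dt\big\}.$$

By the induction hypothesis, the first expression is at least $\min\{\kappa t,\ \alpha_i-\gamma_it\}$. For the second, note that

$$\beta-(1-\eta)\alpha=O(R\eta)\,\alpha=O(R\eta K)\,T=O(R^3)\,t .$$

So the second expression is at least $(\kappa-\gamma-3d-O(R^3))t\ge(\kappa-R^4)t$. $\square$

*Proof of Theorem 1.3.* Consider the last stage, $i=R$. The number $T$ from the proof above satisfies

$$T\ge\frac{\alpha_{R-1}}{3K}\ge\frac{M(d+1)^{R-1}}{6K}\ge\tau(d+1)^R+1 .$$

Choose a time $t$ with $\tau(d+1)^R\le t\le T$. By (5.6) and Lemma 5.5(1),

$$Z_{w_{R1}}\le-2t<Z_{Y_{R-1}}-t .$$

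By Lemma 5.5(4), the edge $w_{R1}\to\bar Y_{R-1}$ carries current at least $1$, so its width is at least $2/3$. Its slack is at least $K$. Lemma 5.1 now gives $c^\top x(t)-\mathrm{opt}\ge2K/3>1$. The cost is non-increasing by Lemma 3.3, so the same bound holds at all earlier times.

For the continuous dynamics, the right-hand side $|q|-x$ is locally Lipschitz on the positive orthant, and $b_Pe^{-t}\le x_e(t)\le b_P$. So Euler's method converges on bounded time intervals as $h\to0$, and the bound $2K/3$ passes to the limit. $\square$

*Proof of Corollary 1.4.* Let $R$ be the largest integer with $(200R)^R\le1/\varepsilon$, and let $d=R$. Then $(1+\varepsilon)\mathrm{opt}\le\mathrm{opt}+1$ and $(d+1)^R=\varepsilon^{-1+o(1)}$.

Replace each edge $e$ by a path of $c_e$ unit edges. The edges of a path start with equal widths and always carry equal currents, so the dynamics is unchanged. The new graph has $R^{O(1)}$ vertices, and at least as many as the largest original cost. Hence Theorem 1.3 applies to all step sizes at most $1/n$. $\square$

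## A Capacitated flows

Consider a feasible directed minimum cost flow instance on a connected graph, with integer supplies, positive integer capacities $U_e$, and costs $c_e\in\{0,\dots,C_0\}$, where $C_0\ge1$. Maximum flow is a special case with $C_0=1$: add a source–sink arc of cost $1$ and large capacity, and route that many units.

We first apply the standard reduction. Replace each arc $e=(u,v)$ by a new vertex of supply $U_e$, joined to $u$ at cost $0$ and to $v$ at cost $c_e$, and lower the supply of $u$ by $U_e$. Orient all edges away from the new vertices. Non-negative flows then correspond to feasible flows of the original instance, at equal cost.

Let $n$ be the new number of vertices. Add $nC_0$ to every cost and forget the directions. Every flow $f$ has $\sum_ef_e=U$, where $U$ is the sum of the capacities. So its new cost is

$$nC_0U+2nC_0\|f^-\|_1+\sum_ec_e|f_e|,$$

where $f^-$ is the negative part of $f$ and $c$ denotes the costs before the addition.

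Suppose $f_e<0$ for some $e$. Take a flow $g\ge0$ and a cycle through $e$ in the decomposition of $g-f$ from Fact 3.2. Moving along this cycle lowers $\|f^-\|_1$ at rate at least $1$, and raises the last sum at rate at most $nC_0$. So $f$ is not optimal.

The undirected optimum is therefore $nC_0U$ plus the original optimum. By Theorem 1.1 with $\varepsilon=1/2$, it equals $\lfloor c^\top x(k)\rfloor$, computed with the new costs, after a number of steps polynomial in $C_0$ and the input length.

## B General matrices

Let $A\in\mathbb Z^{r\times m}$ have rank $r$ and columns $a_e$, and let all its subdeterminants be at most $D$ in absolute value. Consider the problem $\min\{c^\top|f|:Af=b\}$ with $b\ne0$ and $c_e\in\{1,\dots,C\}$. Here $q$ minimizes $\sum_ec_ef_e^2/x_e$ subject to $Af=b$, and $a_e^\top p$ takes the place of $\Delta_ep$.

**Theorem B.1 ($\ell_1$-minimization).** *Suppose that $x(0)\ge\delta>0$ and that $|f|\le x(0)$ for some solution $f$. Put $n=(r+1)D$ and $L=\max\{1,\ln(c^\top x(0)/\delta)\}$, and let $0<h\le1/(4n^4C^2)$. Then the displayed bound of Theorem 1.1 holds for every run with floor $\delta$ that starts at $x(0)$.*

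*Proof.* The proof of that bound used the graph in two places.

The first is the sign-consistent decomposition into integer vectors of $\ell_1$ norm at most $n$. The circuits of $A$ provide it. They have at most $r+1$ nonzero entries, and by Cramer's rule they can be scaled to integers of absolute value at most $D$.

The second is the bound $|a_e^\top p|\le nC$. Let $f$ be an $x$-capacitated solution. Then $p$ is the least squares solution, with weights $x_e/c_e$, of the equations $a_e^\top p=c_ef_e/x_e$. The right-hand sides are at most $C$ in absolute value. A weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems [3]. By Cramer's rule, each column of $A$ is a combination of the $r$ columns of such a subsystem, with coefficients at most $D$ in absolute value. Hence $|a_e^\top p|\le rDC\le nC$. $\square$
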